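\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\bth}{\bm{\theta}}

\title{Sharp Dimension-Dependent Lower Bounds for the\\ Conjugate Gradient Method for Generative Adversarial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the conjugate gradient (CG) method of Naganuma and Iiduka, each player of a generative adversarial network (GAN) chooses a positive learning rate and a nonnegative CG parameter at every iteration. These coefficients may depend on the iterates, so divergence results for coefficients fixed in advance do not apply. We determine what the best possible choice can achieve. On \emph{every} bilinear game with a nonsingular $d\times d$ matrix, however well conditioned, there is an explicit initial point from which $N$ iterations leave at least a fraction $1-N/d$ of the squared distance to the equilibrium. This holds even if all coefficients are chosen in hindsight. From a Gaussian initial point, $o(d)$ iterations remove only a vanishing fraction. The linear dependence on $d$ is sharp: if the singular values are distinct, then $d+2$ iterations reach any accuracy from the explicit point, and exactly $2d$ are needed from the worst initial point. With CG parameters at most $1/2$, the lower bound grows to $\Omega(d^2)$ for learning rates $n^{-1/2}$ and to $\Omega(d^{2/(2-\eta_a-\eta_b)})$ for learning rates $n^{-\eta_a}$ and $n^{-\eta_b}$. Both exponents are attained. In contrast, allowing negative CG parameters gives a linear rate independent of $d$.
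\end{abstract}

\begin{table}[h]
\centering
\caption{Iterations needed to halve the squared distance to the equilibrium, with the best CG parameters.}
\label{table:1}
\smallskip
\begin{tabular}{llll}
\toprule
Learning rates & CG parameters & Lower bound (every game) & Upper bound\\
\midrule
Arbitrary & $[0,\infty)$ & $\Omega(d)$ & $2d$\\
Constant, $a$ and $b$ & $[0,1/2]$ & $\Omega(d/(L\sqrt{ab}))$ & $\mathcal{O}(d/(L\sqrt{ab}))$\\
Diminishing, both $n^{-1/2}$ & $[0,1/2]$ & $\Omega(d^2)$ & $\mathcal{O}(d^2)$\\
Diminishing, $n^{-\eta_a}$ and $n^{-\eta_b}$ & $[0,1/2]$ & $\Omega(d^{2/(2-\eta_a-\eta_b)})$ & $\mathcal{O}(d^{2/(2-\eta_a-\eta_b)})$\\
Geometric step decay & $[0,1/2]$ & never, for large $d$ & --\\
\bottomrule
\end{tabular}

\smallskip
\parbox{0.93\linewidth}{\small Here $d\to\infty$, while a bound $L$ on the norm of the matrix and the learning rates of rows 2--5 are fixed, and $1/2<\eta_b<\eta_a<1$. The lower bounds hold from the point \eqref{alt} and, with probability $1-e^{-\Omega(d)}$, from a Gaussian point. The first upper bound holds for all games with distinct singular values and all initial points. The others hold for some game from the point \eqref{alt}, with $L\sqrt{ab}$ below an absolute constant in row 2. See Theorems \ref{thm:1}--\ref{thm:3}.}
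\end{table}

\section{Introduction}
Training a GAN can be posed as the search for a local Nash equilibrium (LNE) of a game between a generator and a discriminator. Heusel et al.\ \cite{HRU17} analyzed gradient methods that give the two players different learning rates. Naganuma and Iiduka \cite{NI23} replaced each player's gradient with a CG direction. For bounded iterates and CG parameters in $[0,1/2]$, they bounded a time average of variational inequality residuals. With constant learning rates, their bound is $\mathcal{O}(N^{-1})$ plus terms proportional to the coefficients. With suitably diminishing coefficients, it is $\mathcal{O}(N^{-1/2})$. The dimension does not appear explicitly in these bounds.

Such an average can be small while the iterates circle the equilibrium at a fixed distance. This paper asks whether some choice of the coefficients yields a comparable guarantee for the iterates themselves. We work with bilinear games, the standard model of rotation in GAN training \cite{MGN18,GHP19}.

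\subsection{Motivation}
Two gaps in the earlier work lead to this question.

\begin{itemize}
\item \emph{The known obstructions concern coefficients fixed in advance.} Gidel et al.\ \cite{GHP19} proved that simultaneous updates with constant nonnegative momentum diverge on bilinear games. Zhang and Yu \cite{ZY20} allowed each player its own constant momentum and found that one of the two must be negative. The closest result to ours is due to Shugart and Altschuler \cite{SA25}. They observed that a step without momentum has determinant at least one, so no nonnegative learning rate schedule converges from all initial points. A CG parameter, however, is computed from the trajectory. A map that expands area can still contract the one point to which it is applied, and Theorem \ref{thm:2} shows that this really happens.

\item \emph{Oracle lower bounds say little about well-conditioned games.} They select a hard matrix and give a number of iterations governed by its condition number \cite{IAGM20}. They cannot distinguish the CG method from methods with negative learning rates \cite{SA25} or negative momentum \cite{GHP19,SWA26}, whose rates are independent of the dimension.
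\end{itemize}

\subsection{Contributions of this paper}
We prove three results, which are summarized in Table \ref{table:1}.

\begin{itemize}
\item The CG method needs $\Omega(d)$ iterations to reduce the distance by any constant factor (Theorem \ref{thm:1}). The bound holds for every nonsingular matrix, from an explicit or a random initial point, and for all nonnegative coefficients simultaneously.

\item The bound for the explicit point is sharp to within two iterations. For every matrix with distinct singular values, the worst-case number of iterations needed for arbitrary accuracy is exactly $2d$ (Theorem \ref{thm:2}).

\item For the constant and polynomially diminishing learning rates of \cite{NI23}, we obtain stronger lower bounds and construct games that attain them (Theorem \ref{thm:3}).
\end{itemize}

For a positive-definite linear system, the number of unknowns is a classical \emph{upper} bound on the number of CG iterations, and a clustered spectrum reduces that number further \cite[Chapter 5]{NW06}. In a bilinear game, a constant fraction of the number of unknowns is a \emph{lower} bound for any substantial progress, and clustering does not help. We know of no earlier lower bound of this form, even without momentum.

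The proof has two ingredients. First, the determinant inequality of \cite{SA25} survives arbitrary nonnegative momentum, because the updates preserve the signs of six minors. This kind of invariance is familiar from total positivity \cite{GK02,Pos06}. Consequently, the algorithm can contract one direction in the plane of a singular value only by expanding another. Second, the contracted direction is described by a rational function of the singular value of degree $\mathcal{O}(N)$. It therefore cannot follow the initial point through many more than $N$ singular values.

\section{Mathematical Preliminaries}
\subsection{Problem formulation}
We write $[d]:=\{1,\ldots,d\}$, $\R_+:=[0,\infty)$, and $\z:=(\bth,\w)$, where $\bth$ and $\w$ are the parameters of the generator and the discriminator.

\begin{assum}\label{assum:1}
\text{ }
\begin{enumerate}
\item[{\em (A1)}] $\mathcal{L}_G(\bth,\w)=-\mathcal{L}_D(\bth,\w)=\langle\bth,A\w\rangle$, where $A\in\R^{d\times d}$ has a singular value decomposition $A=\sum_{j\in[d]}\sigma_j\bm{u}_j\bm{v}_j^\top$ with $0<\sigma_1\le\cdots\le\sigma_d\le L$.
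\item[{\em (A2)}] The gradients are computed exactly.
\end{enumerate}
\end{assum}

The only stationary LNE is $\z=\bm{0}$. Assumption (A2) is the special case of the mini-batch setting in which all sample losses agree.

\begin{prob}\label{prob:1}
Given $\z_0$ and $\epsilon\in(0,1)$, find $\z$ with $\|\z\|\le\epsilon\|\z_0\|$.
\end{prob}

The norm of the pair of gradients lies between $\sigma_1\|\z\|$ and $\sigma_d\|\z\|$. Our bounds thus carry over to the relative gradient norm with a factor $\sigma_1/\sigma_d$.

We call $(\langle\bth,\bm{u}_j\rangle,\langle\w,\bm{v}_j\rangle)\in\R^2$ the $j$th \emph{mode} of $\z$. Let $(x_j,y_j)$ be the $j$th mode of $\z_0$, and put
\begin{align*}
\zeta_j:=x_j+\ii y_j,\qquad
\Delta(\z_0):=\max_{\sigma>0}\Bigg|\sum_{j\colon\sigma_j\ge\sigma}\zeta_j^2\Bigg|.
\end{align*}
The \emph{alternating point} is
\begin{align}\label{alt}
\bth_0:=\sum_{j\text{ odd}}\bm{u}_j,\qquad \w_0:=\sum_{j\text{ even}}\bm{v}_j.
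\end{align}
It has $\zeta_j^2=(-1)^{j-1}$, $\|\z_0\|^2=d$, and $\Delta(\z_0)\le1$.

\subsection{Conjugate gradient methods}
Algorithm \ref{algo:1} is the method of \cite{NI23} with the usual zero initial directions.

\begin{algorithm}[h]
\caption{CG method for two players \cite{NI23}}
\label{algo:1}
\begin{algorithmic}[1]
\REQUIRE $\z_0=(\bth_0,\w_0)$, $\bm{d}_{-1}^G=\bm{d}_{-1}^D=\bm{0}$
\FOR{$n=0,1,\ldots$}
\STATE $\bm{d}_n^D:=-\nabla_{\w}\mathcal{L}_D(\bth_n,\w_n)+\beta_n^D\bm{d}_{n-1}^D$, \quad $\w_{n+1}:=\w_n+b_n\bm{d}_n^D$
\STATE $\bm{d}_n^G:=-\nabla_{\bth}\mathcal{L}_G(\bth_n,\w_n)+\beta_n^G\bm{d}_{n-1}^G$, \quad $\bth_{n+1}:=\bth_n+a_n\bm{d}_n^G$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A \emph{schedule} is any sequence $(a_n,b_n,\beta_n^G,\beta_n^D)_n$ in $\R_+^4$. Each run of an adaptive or randomized rule with nonnegative values produces a schedule. A bound that holds for all schedules from a given $\z_0$ therefore covers all such rules. Examples are the Fletcher--Reeves formula, the two hybrid formulas in \cite{NI23}, the positive part of any other CG formula, and any line search that returns a nonnegative step.

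\subsection{Relationship to negative momentum}\label{sec:neg}
In \cite[Section 2.3]{NI23}, the CG method is described as having a negative momentum coefficient. In the sign convention of \cite{GHP19}, its momentum is nonnegative, since for $a_{n-1}>0$,
\begin{align*}
\bth_{n+1}=\bth_n-a_n\nabla_{\bth}\mathcal{L}_G(\bth_n,\w_n)+\frac{a_n\beta_n^G}{a_{n-1}}(\bth_n-\bth_{n-1}).
\end{align*}
This sign is responsible for our lower bounds. Suppose that $a_n=a$ and $b_n=b$, and that both CG parameters are $0$ for even $n$ and $-2$ for odd $n$. Direct substitution gives
\begin{align}\label{neg}
\bth_{2k+2}=(I-abAA^\top)\bth_{2k},\qquad \w_{2k+2}=(I-abA^\top A)\w_{2k}.
\end{align}
This is the two-step map obtained with negative learning rates in \cite{SA25}. With $ab=\sigma_d^{-2}$, it solves Problem \ref{prob:1} in $\mathcal{O}(1+(\sigma_d/\sigma_1)^2\log(1/\epsilon))$ iterations for every $d$.

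\section{Iteration Complexity of the Conjugate Gradient Method}
\subsection{Arbitrary learning rate rule}
For a schedule, define $\rho_N:=\prod_{n<N}(1+\sigma_1^2a_nb_n)\ge1$.

\begin{thm}\label{thm:1}
Under Assumption \ref{assum:1}, Algorithm \ref{algo:1} has the following properties.

{\em (i) [Alternating point]} If $\z_0$ is given by \eqref{alt}, then for every schedule and every $N$,
\begin{align}\label{main}
\|\z_N\|^2\ge\rho_N\left(1-\frac Nd\right)\|\z_0\|^2.
\end{align}

{\em (ii) [Arbitrary point]} For every $\z_0$, every schedule, and every $N$,
\begin{align*}
\|\z_N\|^2\ge\rho_N\left(\|\z_0\|^2-\pi N\Delta(\z_0)\right).
\end{align*}

{\em (iii) [Random point]} Let $\z_0$ be a standard Gaussian vector and let $K\ge1$. With probability at least $1-2e^{-K/2}$, all schedules and all $N\le K$ satisfy
\begin{align}\label{random}
\|\z_N\|^2\ge\rho_N\left(1-11\sqrt{K/d}\right)\|\z_0\|^2.
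\end{align}
\end{thm}

The theorem places no upper bound on the coefficients. Since it applies to every prefix of a schedule, it also bounds the best iterate. For constant learning rates, \eqref{main} forces exponential growth during the first $d/2$ iterations, whatever the CG parameters are.

The next theorem shows that these bounds have the right size.

\begin{thm}\label{thm:2}
Let Assumption \ref{assum:1} hold with $\sigma_1<\cdots<\sigma_d$, and let $\epsilon>0$.

{\em (i) [Arbitrary point]} For every $\z_0$, some schedule gives $\|\z_{2d}\|\le\epsilon$. If $\w_0=\bm{0}$ and $x_j\ne0$ for all $j$, then $\|\z_N\|$ is bounded away from zero over all schedules and all $N<2d$.

{\em (ii) [Alternating point]} If $\z_0$ is given by \eqref{alt}, then some schedule gives $\|\z_{d+2}\|\le\epsilon$.

{\em (iii) [Sharpness for every $N$]} For every $d$ and $2\le N\le d+2$, there are a matrix $A$ and a schedule for which the point \eqref{alt} gives $\|\z_N\|^2\le(1-(N-2)/d)\|\z_0\|^2+\epsilon$.

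In all three upper bounds, the learning rates can be taken positive and the CG parameters zero.
\end{thm}

The singular values must be distinct here. For $A=I$ and even $d$, the point \eqref{alt} has $\Delta(\z_0)=0$, so Theorem \ref{thm:1}(ii) excludes any progress.

\subsection{Constant and diminishing learning rate rules}
When the learning rates are small, $N$ can be replaced by a smaller quantity. Put $e_{-1}^G=e_{-1}^D=0$ and
\begin{gather*}
e_n^G:=1+\beta_n^Ge_{n-1}^G,\quad e_n^D:=1+\beta_n^De_{n-1}^D,\quad
S_N^G:=\sum_{n<N}a_ne_n^G,\quad S_N^D:=\sum_{n<N}b_ne_n^D,\\
K_N:=6L\sqrt{S_N^GS_N^D}+\log\left(1+LS_N^G+LS_N^D\right)+2.
\end{gather*}
The following assumption is used only for the upper bound. In it, $\alpha_*>0$ is an absolute constant fixed in the proof.

\begin{assum}\label{assum:2}
The learning rates are positive, and $\alpha_n:=L\sqrt{a_nb_n}$ satisfies
\begin{enumerate}
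\item[{\em (R1)}] $\sum_n\alpha_n=\infty$ and $\limsup_n\alpha_n<\alpha_*$;
\item[{\em (R2)}] $\log(b_{n+1}/a_{n+1})-\log(b_n/a_n)=o(\alpha_n)$.
\end{enumerate}
\end{assum}

\begin{thm}\label{thm:3}
{\em (i) [Lower bound]} Under Assumption \ref{assum:1}, every $\z_0$, every schedule, and every $N$ satisfy
\begin{align*}
\|\z_N\|^2\ge\rho_N\left(\|\z_0\|^2-\pi K_N\Delta(\z_0)\right).
\end{align*}
If $\z_0$ is standard Gaussian and $K\ge1$, then with probability at least $1-2e^{-K/2}$, inequality \eqref{random} holds for all schedules and all $N$ with $K_N\le K$.

{\em (ii) [Upper bound]} Fix $L$ and learning rates satisfying Assumption \ref{assum:2}. For all sufficiently large $d$, there are a matrix $A$ with singular values in $[L/2,L]$, CG parameters in $\{0,1/2\}$, and an integer $N$ such that the point \eqref{alt} gives
\begin{align*}
\|\z_N\|\le e^{-d}\|\z_0\|\quad\text{and}\quad L\sum_{n<N}\sqrt{a_nb_n}\le Cd,
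\end{align*}
where $C$ is an absolute constant.
\end{thm}

We now derive Table \ref{table:1}. Halving $\|\z\|^2$ from the point \eqref{alt} requires $N\ge d/2$ and $K_N\ge d/(2\pi)$. From a Gaussian point with $d\ge500$, it requires $\min\{N,K_N\}>d/500$ with probability $1-e^{-\Omega(d)}$. If the CG parameters are at most $1/2$, then $S_N^G\le2\sum_{n<N}a_n$ and $S_N^D\le2\sum_{n<N}b_n$. This gives three cases.
\begin{itemize}
\item For constant learning rates, $K_N\le12L\sqrt{ab}\,N+\mathcal{O}(\log N)$.
\item For $a_n=(n+1)^{-\eta_a}$ and $b_n=(n+1)^{-\eta_b}$ with $\eta_a,\eta_b\in(0,1)$, we have $K_N=\mathcal{O}(N^{1-(\eta_a+\eta_b)/2})$.
\item If the learning rates are multiplied by $\gamma<1$ every $T$ iterations, then they are summable and $K_N$ is bounded.
\end{itemize}
Assumption \ref{assum:2} holds in the second case, and in the first case when $L\sqrt{ab}<\alpha_*$. In both cases, $\sum_{n<N}\alpha_n$ has the same order as the bound on $K_N$, so Theorem \ref{thm:3}(ii) matches the lower bound.

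\section{Examples}
\subsection{Toy example}
Let $d=10^6$ and let $A$ be any matrix with singular values in $[1,1.1]$. With $ab=1/1.105$, the map \eqref{neg} contracts by a factor below $0.1$. Twelve iterations with negative CG parameters thus reduce the distance by a factor of $10^6$. With nonnegative coefficients, halving the squared distance from the point \eqref{alt} takes at least $500{,}000$ iterations.

\subsection{GAN losses}
Let $\mathcal{L}_G=\phi_G(\langle\bth,A\w\rangle)$ and $\mathcal{L}_D=-\phi_D(\langle\bth,A\w\rangle)$, where $\phi_G'$ and $\phi_D'$ take values in $(0,1]$. This includes the multidimensional Dirac-GAN \cite{MGN18} with the logistic loss, in both its minimax and its non-saturating form.

Along any run, the generator's gradient is $\nu_nA\w_n$ with $\nu_n\in(0,1]$. Dividing $\bm{d}_n^G$ by $\nu_n$ turns its update into the bilinear update with coefficients $a_n\nu_n$ and $\beta_n^G\nu_{n-1}/\nu_n$, where $\nu_{-1}:=1$. The new weights $\tilde e_n^G$ satisfy $\nu_n\tilde e_n^G=\nu_n+\beta_n^G\nu_{n-1}\tilde e_{n-1}^G\le e_n^G$ by induction, so $S_N^G$ does not increase. The same applies to the discriminator. Hence Theorems \ref{thm:1} and \ref{thm:3}(i) hold for these losses with $\rho_N$ replaced by $1$.

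\subsection{Alternating updates}
Suppose that the generator evaluates its gradient at $\w_{n+1}$. This reorders the four moves in the proof of Lemma \ref{lem:det}, each of which is nondecreasing for the determinant. It also raises the degree bound in Appendix \ref{app:lem} from $N$ to $2N$. Theorem \ref{thm:1} therefore remains valid with $\rho_N$ replaced by $1$, and with $N$ replaced by $2N$ on the right-hand sides and in the condition $N\le K$.

\section{Conclusion}
No choice of nonnegative coefficients turns the averaged guarantees of \cite{NI23} into a dimension-free bound on the relative distance or relative gradient norm of an iterate. On every bilinear game with distinct singular values, the best schedule needs $\Theta(d)$ iterations from a typical initial point. The diminishing learning rates of \cite{NI23} raise the lower bound to at least order $d^2$.

Our lower bounds concern unprojected iterates with one learning rate and one CG parameter per player and iteration. They do not cover averaged iterates or coordinate-wise methods such as Adam. Our upper bounds use knowledge of the game and the initial point, and the learning rates in Theorem \ref{thm:2} are unbounded as $\epsilon\to0$. They establish sharpness but say nothing about a particular CG formula. We have not optimized the constant in \eqref{random}.

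\appendix
\section{Lemmas}\label{app:lem}
Fix a schedule. Define row vectors of polynomials in $\sigma$ by $X_0=(1,0)$, $Y_0=(0,1)$, $U_{-1}=V_{-1}=0$, and
\begin{align}\label{rec}
\begin{aligned}
V_n&=X_n+\beta_n^DV_{n-1}, &\qquad U_n&=Y_n+\beta_n^GU_{n-1},\\
Y_{n+1}&=Y_n+b_n\sigma V_n, & X_{n+1}&=X_n-a_n\sigma U_n.
\end{aligned}
\end{align}
Let $P_n(\sigma)$ be the matrix with rows $X_n$ and $Y_n$. Writing Algorithm \ref{algo:1} in the singular bases shows that the $j$th mode of $\z_n$ is $P_n(\sigma_j)(x_j,y_j)^\top$. By induction, $P_n(0)=I$, the entries of $P_n$ have degree at most $n$, the diagonal entries are even, and the off-diagonal entries are odd.

\begin{lem}\label{lem:det}
For all $\sigma\in\R$, $\det P_N(\sigma)\ge\prod_{n<N}(1+a_nb_n\sigma^2)$.
\end{lem}

{\em Proof of Lemma \ref{lem:det}:} Both sides are even, so let $\sigma\ge0$. Write $[X,Y]$ for the determinant with rows $X$ and $Y$. Call $(X,V,Y,U)$ \emph{ordered} if
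\begin{align*}
[X,V],\ [X,Y],\ [X,U],\ [V,Y],\ [V,U],\ [Y,U]\ \ge0.
\end{align*}
The initial quadruple is ordered. For $t\ge0$, consider four moves, each listed with the brackets that it changes:
\begin{align*}
V'=X+tV&\colon\quad [X,V']=t[X,V],\quad [V',Y]=[X,Y]+t[V,Y],\quad [V',U]=[X,U]+t[V,U];\\
U'=Y+tU&\colon\quad [Y,U']=t[Y,U],\quad [X,U']=[X,Y]+t[X,U],\quad [V,U']=[V,Y]+t[V,U];\\
Y'=Y+tV&\colon\quad [X,Y']=[X,Y]+t[X,V],\quad [Y',U]=[Y,U]+t[V,U];\\
X'=X-tU&\colon\quad [X',V]=[X,V]+t[V,U],\quad [X',Y]=[X,Y]+t[Y,U].
\end{align*}
Each move keeps the quadruple ordered and does not decrease $[X,Y]$. One step of \eqref{rec} consists of these moves in the listed order. Put $D:=[X_n,Y_n]$. After the first move, $[V,Y]\ge D$. After the second, $[V,U]\ge D$. After the third, $[Y,U]\ge b_n\sigma D$. After the fourth, $[X,Y]\ge(1+a_nb_n\sigma^2)D$. $\square$

\medskip
Let $\bm{c}_1$ and $\bm{c}_2$ be the columns of $P_N(\sigma)$. For real $\sigma$, define
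\begin{align*}
\tau(\sigma):=\|\bm{c}_1\|^2+\|\bm{c}_2\|^2,\qquad
\chi(\sigma):=\frac{\|\bm{c}_1\|^2-\|\bm{c}_2\|^2+2\ii\langle\bm{c}_1,\bm{c}_2\rangle}{\tau(\sigma)}.
\end{align*}
We have $\tau\ge2\det P_N\ge2$ and $|\chi|^2=1-4(\det P_N)^2/\tau^2<1$. Moreover, $\chi(0)=0$ and $\chi(-\sigma)=\overline{\chi(\sigma)}$.

\begin{lem}\label{lem:energy}
Put $Q:=\|\z_0\|^2+\re\sum_{j\in[d]}\overline{\chi(\sigma_j)}\,\zeta_j^2$. Then $\|\z_N\|^2\ge\rho_NQ$.
\end{lem}

{\em Proof of Lemma \ref{lem:energy}:} For $\zeta=x+\ii y$, expanding both sides gives
\begin{align*}
\|x\bm{c}_1+y\bm{c}_2\|^2=\frac\tau2\left(|\zeta|^2+\re(\overline\chi\zeta^2)\right).
\end{align*}
The second factor is nonnegative because $|\chi|<1$. Lemma \ref{lem:det} gives $\tau(\sigma_j)/2\ge\rho_N$. Summing over the modes proves the claim. $\square$

\begin{lem}\label{lem:length}
The length $\ell:=\int_0^L|\chi'(\sigma)|\,\mathrm{d}\sigma$ is at most $\pi\min\{N,K_N\}$.
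\end{lem}

{\em Proof of Lemma \ref{lem:length}:} We use Crofton's method of measuring length by counting crossings. For $\varphi\in[0,\pi]$ and $0<|c|<1$, put $h_\varphi:=\re(e^{-\ii\varphi}\chi)$ and
\begin{align*}
F:=\tau\,(h_\varphi-c)=X_N(H-cI)X_N^\top+Y_N(H-cI)Y_N^\top,\qquad
H:=\begin{pmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&-\cos\varphi\end{pmatrix}.
\end{align*}
Then $F$ is a polynomial of degree at most $2N$ with $F(0)=-2c\ne0$. Let $Z(\varphi,c)$ be the number of its distinct zeros in $[-L,L]$. Changing variables on each interval of monotonicity gives $\int_{-L}^L|h_\varphi'|\,\mathrm{d}\sigma=\int_{-1}^1Z(\varphi,c)\,\mathrm{d}c$. Since $\int_0^\pi|h_\varphi'|\,\mathrm{d}\varphi=2|\chi'|$ and $|\chi'|$ is even,
\begin{align}\label{crofton}
4\ell=\int_0^\pi\int_{-1}^1Z(\varphi,c)\,\mathrm{d}c\,\mathrm{d}\varphi.
\end{align}
The bound $Z\le2N$ yields $\ell\le\pi N$.

For the second bound, abbreviate $G_n:=S_n^G$ and $D_n:=S_n^D$. Let $p_{n,k}$ be the coefficient of $\sigma^{2k}$ in $(P_n)_{11}$, and let $p'_{n,k}$ be the coefficient of $\sigma^{2k+1}$ in $(P_n)_{21}$. We claim that
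\begin{align}\label{coef}
|p_{n,k}|\le\frac{G_n^kD_n^k}{k!\,k!},\qquad |p'_{n,k}|\le\frac{G_n^kD_n^{k+1}}{k!\,(k+1)!}.
\end{align}
This holds for $n=0$, and $p_{n,0}=1$ for all $n$. Suppose that it holds up to $n$. The row $U_n$ is a nonnegative combination of $Y_0,\ldots,Y_n$ with total weight $e_n^G$, and the bounds in \eqref{coef} are nondecreasing in $n$. Hence, for $k\ge1$,
\begin{align*}
|p_{n+1,k}-p_{n,k}|\le(G_{n+1}-G_n)\frac{G_n^{k-1}D_n^k}{(k-1)!\,k!}\le\frac{(G_{n+1}^k-G_n^k)D_n^k}{k!\,k!}.
\end{align*}
In the same way, for $k\ge0$,
\begin{align*}
|p'_{n+1,k}-p'_{n,k}|\le(D_{n+1}-D_n)\frac{G_n^kD_n^k}{k!\,k!}\le\frac{G_n^k(D_{n+1}^{k+1}-D_n^{k+1})}{k!\,(k+1)!}.
\end{align*}
This proves \eqref{coef}. The second column obeys the same bounds with the players exchanged.

Since $\sum_kt^{2k}/(k!)^2\le e^{2t}$ for $t\ge0$, the Frobenius norm on the complex circle $|\sigma|=eL$ satisfies
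\begin{align*}
\|P_N(\sigma)\|_F^2\le\left(2+e^2L^2(G_N^2+D_N^2)\right)e^{4eL\sqrt{G_ND_N}}
\le B:=e^2(1+LG_N+LD_N)^2e^{4eL\sqrt{G_ND_N}}.
\end{align*}
On this circle, $|F|\le2B$, because $\|H-cI\|\le2$. Jensen's formula then gives $Z(\varphi,c)\le\log(B/|c|)$. Substitution in \eqref{crofton} yields $\ell\le(\pi/2)(\log B+1)\le\pi K_N$. $\square$

\begin{lem}\label{lem:gauss}
Let $\z_0$ be standard Gaussian and let $K\ge1$. Let $W$ be the set of $(\chi_j)\in\mathbb{C}^d$ with $|\chi_j|\le1$ and $\sum_{j<d}|\chi_{j+1}-\chi_j|\le\pi K$. Put $\Gamma:=\max_{W}\big(-\re\sum_j\overline{\chi_j}\zeta_j^2\big)$. With probability at least $1-2e^{-K/2}$,
\begin{align*}
\|\z_0\|^2-\Gamma\ge\left(1-11\sqrt{K/d}\right)\|\z_0\|^2.
\end{align*}
\end{lem}

{\em Proof of Lemma \ref{lem:gauss}:} The $\zeta_j$ are independent, with $\E[\zeta_j^2]=0$ and $\E[|\zeta_j|^4]=8$. Fix $t>0$. Scan $j=1,\ldots,d$ and cut $[d]$ into blocks, ending a block when its running sum of the $\zeta_j^2$ first has modulus greater than $t$, or when $j=d$. Let $s_J$ be the sum over a block $J$. All earlier running sums in a block have modulus at most $t$. Summation by parts within each block therefore gives
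\begin{align*}
\Gamma\le\sum_J|s_J|+t\pi K\le\frac1t\sum_J|s_J|^2+t+t\pi K,
\end{align*}
where the second inequality holds because $|s_J|>t$ for every block except possibly the last.

Let $r_j$ be the running sum just before $\zeta_j^2$ is added, with $r_j=0$ if $j$ starts a block. It is bounded and depends only on $\zeta_1,\ldots,\zeta_{j-1}$. Thus
\begin{align*}
\E\Big[\sum_J|s_J|^2\Big]=\sum_j\E\left[|\zeta_j|^4+2\re(\overline{r_j}\zeta_j^2)\right]=8d.
\end{align*}
Optimizing $t$ gives $\E[\Gamma]\le2\sqrt{8d(\pi K+1)}\le12\sqrt{dK}$.

For each element of $W$, the function $(\sum_j(|\zeta_j|^2+\re(\overline{\chi_j}\zeta_j^2)))^{1/2}$ is a seminorm of $\z_0$ bounded by $\sqrt2\|\z_0\|$. Their minimum $\Phi:=(\|\z_0\|^2-\Gamma)^{1/2}$ is therefore $\sqrt2$-Lipschitz. A $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$, and it deviates from its mean by $u$ in a given direction with probability at most $e^{-u^2/(2\Lambda^2)}$ \cite[Theorems 3.20 and 5.6]{BLM13}.

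Put $\kappa:=\sqrt{K/d}$. We may assume that $\kappa<1/11$, since the claim is otherwise trivial. The variance bound gives $(\E[\Phi])^2\ge2d-12\sqrt{dK}-2\ge2d(1-7\kappa)$. Apply the deviation bound to $\Phi$ and to $\|\z_0\|$ with $u=\sqrt{2K}=\kappa\sqrt{2d}$. Outside an event of probability at most $e^{-K/2}+e^{-K}$,
\begin{align*}
\frac{\Phi^2}{\|\z_0\|^2}\ge\frac{(\sqrt{1-7\kappa}-\kappa)^2}{(1+\kappa)^2}\ge(1-9\kappa)(1-2\kappa)\ge1-11\kappa.\quad\square
\end{align*}

The last lemma is Stieltjes' classical continued fraction expansion (see \cite[Supplement II]{GK02}), expressed in terms of learning rates. We include a proof in order to count the iterations.

\begin{lem}\label{lem:st}
Let $k\ge0$, $0<\lambda_1<\cdots<\lambda_k$, $c_1,\ldots,c_k>0$, and $c_\infty\ge0$. Put
\begin{align}\label{stieltjes}
f(s):=c_\infty+\sum_{l\in[k]}\frac{c_l}{\lambda_l-s},\qquad m(s):=\prod_{l\in[k]}\left(1-\frac s{\lambda_l}\right),\qquad r:=fm.
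\end{align}
Let $N=2k$ if $c_\infty=0$, and let $N=2k+1$ otherwise. There is a schedule with zero CG parameters such that $\det P_N\equiv1$ and $Y_N=(\sigma r(\sigma^2),m(\sigma^2))$.
\end{lem}

{\em Proof of Lemma \ref{lem:st}:} We use only iterations in which one learning rate is zero. Their matrices are
$\left(\begin{smallmatrix}1&0\\ b\sigma&1\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}1&-a\sigma\\ 0&1\end{smallmatrix}\right)$, which have determinant one. Inserting such an iteration at the beginning of a schedule multiplies $P_N$ on the right. With $s=\sigma^2$, it changes $(r,m)$ to $(r+bm,m)$ or to $(r,m-asr)$, respectively. Both changes preserve coprimality and the normalization $m(0)=1$. It therefore suffices to realize the ratio $f=r/m$. The first change adds $b$ to $f$, and the second subtracts $as$ from $1/f$.

We use induction on $N$. The empty schedule realizes $f=0$. If $c_\infty>0$, realize $f-c_\infty$ and take $b=c_\infty$.

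Now let $c_\infty=0$ and $k\ge1$. We have $f(0)>0$ and $f'>0$, and the zeros of $f$ are $k-1$ simple zeros $\mu_l\in(\lambda_l,\lambda_{l+1})$. Put $a:=1/\sum_lc_l$ and $\mu_0:=0$. Partial fractions give
\begin{align*}
g(s):=\frac1{sf(s)}+a=\sum_{l=0}^{k-1}\frac{\gamma_l}{s-\mu_l},\qquad
\gamma_0=\frac1{f(0)}>0,\quad\gamma_l=\frac1{\mu_lf'(\mu_l)}>0\quad(l\ge1).
\end{align*}
Thus $g'<0$, and the zeros of $g$ are $k-1$ simple positive zeros, one in each $(\mu_{l-1},\mu_l)$. These are the only poles of $\tilde f:=1/(sg)$, and its residues there are negative. Also, $\tilde f(\infty)=1/\sum_l\gamma_l>0$. Hence $\tilde f$ has the form \eqref{stieltjes} and is realized in $2k-1$ iterations. Since $1/f=1/\tilde f-as$, one more iteration realizes $f$. $\square$

\section{Proofs of Theorems \ref{thm:1}--\ref{thm:3}}
\subsection{Outline and proof of Theorem \ref{thm:1}}
By Lemma \ref{lem:energy}, progress requires $\chi(\sigma_j)$ to point against $\zeta_j^2$ for many $j$. By Lemma \ref{lem:length}, the curve $\chi$ is too short to do so when the $\zeta_j^2$ oscillate. For the alternating point, counting the crossings of $\re\chi$ directly gives the sharp constant.

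\medskip
{\em Proof of Theorem \ref{thm:1}:} Put $\sigma_0:=0$. By Lemma \ref{lem:energy}, it suffices to bound $Q$ from below.

(i) Let $h:=\re\chi$, $h_j:=h(\sigma_j)$ for $0\le j\le d$, and $h_{d+1}:=0$. Note that $h_0=0$. Then
\begin{align*}
Q-d=\sum_{j=1}^d(-1)^{j-1}h_j=\frac12\sum_{j=1}^{d+1}(-1)^{j-1}(h_j-h_{j-1})
\ge-\frac12\int_0^1\big(\nu(c)+\nu(-c)\big)\,\mathrm{d}c,
\end{align*}
where $\nu(c)$ counts the $j\in[d+1]$ for which $c$ lies strictly between $h_{j-1}$ and $h_j$.

Take $c\in(0,1)$ different from all $|h_j|$. The polynomial $\tau\,(h-c)$ is even, nonzero, and of degree at most $2N$, so it has at most $N$ positive zeros. Each $j\le d$ counted by $\nu(c)$ gives a zero in $(\sigma_{j-1},\sigma_j)$. The same holds for $-c$, and $j=d+1$ is counted for at most one of $c$ and $-c$. Hence $\nu(c)+\nu(-c)\le2N+1$. Both counts are even because $h_0=h_{d+1}$, so their sum is at most $2N$. We conclude that $Q\ge d-N$.

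(ii) Since $\chi(\sigma_0)=0$, summation by parts gives
\begin{align}\label{abel}
\Bigg|\sum_{j\in[d]}\overline{\chi(\sigma_j)}\zeta_j^2\Bigg|
=\Bigg|\sum_{k\in[d]}\overline{\big(\chi(\sigma_k)-\chi(\sigma_{k-1})\big)}\sum_{j\ge k}\zeta_j^2\Bigg|\le\ell\,\Delta(\z_0).
\end{align}
Here only the indices with $\sigma_k>\sigma_{k-1}$ contribute. Lemma \ref{lem:length} gives $\ell\le\pi N$.

(iii) By Lemma \ref{lem:length}, $(\chi(\sigma_j))_j\in W$ for every schedule and every $N\le K$. Thus $Q\ge\|\z_0\|^2-\Gamma$. The event in Lemma \ref{lem:gauss} depends only on $\z_0$, so on this event the bound holds for all schedules simultaneously. $\square$

\subsection{Outline and proof of Theorem \ref{thm:2}}
We choose $f$ in Lemma \ref{lem:st} so that the second row of $P_N(\sigma_j)$ is very long and orthogonal to the $j$th mode. Since the determinant is one, the image of that mode is very short. Orthogonality is a boundary interpolation problem of the kind studied in \cite{JR87}. Here we must also keep the poles positive and make the rows long, which a pole near zero achieves.

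\medskip
{\em Proof of Theorem \ref{thm:2}:} It suffices to find nonnegative learning rates and at most the stated number of iterations. We can then pad the schedule with zeros and make all learning rates positive by continuity. Modes that are zero remain zero, so we discard them and let $d$ count the others. The substitution $(x,y)\mapsto(y,-x)$, applied to all modes, preserves the norm and exchanges the players in \eqref{rec}. We use this symmetry freely.

Put $s_j:=\sigma_j^2$. Suppose that $f$ has the form \eqref{stieltjes} and that, for all $j$,
\begin{align}\label{interp}
f(s_j)=t_j:=-\frac{y_j}{\sigma_jx_j}\ \text{ if }x_j\ne0,\qquad s_j\text{ is a pole of }f\ \text{ if }x_j=0.
\end{align}
For the schedule of Lemma \ref{lem:st}, the $j$th mode of $\z_N$ then has the form $(x_j',0)$. Inverting a matrix of determinant one gives $(x_j,y_j)=x_j'\,(m(s_j),-\sigma_jr(s_j))$. It is therefore enough to construct functions $f$ that satisfy \eqref{interp}, depend on a parameter $\lambda>0$, and obey
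\begin{align}\label{large}
|m(s_j)|+|r(s_j)|\to\infty\quad\text{as }\lambda\to0,\text{ for all }j.
\end{align}

\emph{Case 1: $x_iy_i\ne0$ for some $i$.} By symmetry, assume that $t_i<0$. Put $J:=\{j\ne i\colon x_j\ne0\}$. Let $0<\lambda\le s_1/4$, and let $\delta>0$ be less than a quarter of the smallest gap between $0,s_1,\ldots,s_d$. For $u\in\R^{J\cup\{i\}}$, define
\begin{align*}
f(s):=u_i\frac{\lambda-s_i}{\lambda-s}+\sum_{j\in J\colon u_j\ne0}\frac{\delta|u_j|}{s_j+\delta\operatorname{sgn}(u_j)-s}+\sum_{j\colon x_j=0}\frac\delta{s_j-s}.
\end{align*}
For $j\in J\cup\{i\}$, the term containing $u_j$ equals $u_j$ at $s_j$. For $j\in J$, its value at any other node is a continuous piecewise linear function of $u_j$ with slopes $\mathcal{O}(\delta)$.

The equations in \eqref{interp} thus read $B_\lambda u+R(u)=t$. Here $B_\lambda$ is the identity plus the entries $(\lambda-s_i)/(\lambda-s_j)$ in the positions $(j,i)$ for $j\in J$. Its inverse is bounded uniformly in $\lambda$. The map $R$ does not depend on $\lambda$, and both $R(0)$ and its Lipschitz constant are $\mathcal{O}(\delta)$. For small $\delta$, the map $u\mapsto B_\lambda^{-1}(t-R(u))$ is a contraction. Its fixed point has $u_i=t_i+\mathcal{O}(\delta)<0$, uniformly in $\lambda$. Fix such a $\delta$.

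Now $f$ satisfies \eqref{interp} and has the form \eqref{stieltjes} with $c_\infty=0$ and at most $d$ poles, so $N\le2d$. Every pole $\lambda_l\notin\{\lambda,s_j\}$ satisfies $|1-s_j/\lambda_l|\ge\delta/(2s_d)$, whereas $|1-s_j/\lambda|\to\infty$. If $x_j\ne0$, it follows that $|m(s_j)|\to\infty$. If $x_j=0$, then $|r(s_j)|=(\delta/s_j)\prod_{\lambda_l\ne s_j}|1-s_j/\lambda_l|\to\infty$. This proves \eqref{large}.

\emph{Case 2: $x_jy_j=0$ for all $j$.} By symmetry, assume that $y_1=0$. Insert one auxiliary point between each two consecutive nodes $s_j$ whose modes lie on the same axis. We obtain points $0<p_1<\cdots<p_M$, in which the nodes with $y_j=0$ have odd index and the nodes with $x_j=0$ have even index. For $0<\lambda<p_1$, put
\begin{align*}
r(s):=\frac1\lambda\prod_{l\text{ odd}}\left(1-\frac s{p_l}\right),\qquad
m(s):=\left(1-\frac s\lambda\right)\prod_{l\text{ even}}\left(1-\frac s{p_l}\right).
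\end{align*}
The poles and zeros of $f=r/m$ alternate, starting with a pole. At each pole, $r$ and the remaining factors of $m$ have equally many negative factors, so all $c_l$ in \eqref{stieltjes} are positive. Also, $c_\infty=0$ for even $M$ and $c_\infty>0$ for odd $M$. Hence $N=M+2$. Conditions \eqref{interp} and \eqref{large} are immediate from the two products.

Unless all modes lie on one axis, $M\le2d-2$, and so $N\le2d$. If they do all lie on one axis, use the symmetry to make $x_j=0$ for all $j$, and take $f(s)=\lambda^{-1}\sum_j1/(s_j-s)$ instead. This function satisfies \eqref{interp} and \eqref{large} with $N=2d$.

(i) The two cases prove the upper bound. If $\w_0=\bm{0}$ and $N<2d$, then the first coordinate of the $j$th mode of $\z_N$ is $p(s_j)x_j$, where $\deg p\le d-1$ and $p(0)=1$. Lagrange interpolation writes $1=p(0)$ as a linear combination of $p(s_1),\ldots,p(s_d)$ whose coefficients depend only on $A$. Hence $\max_j|p(s_j)|$ is bounded away from zero.

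(ii) The alternating point falls under Case 2 and needs no auxiliary points, so $N=d+2$.

(iii) Fix $N-2$ distinct values for the largest singular values. Their modes lie on alternating axes, so Case 2 gives a schedule of length $N$ that reduces their total squared norm below $\epsilon/2$. (For $N=2$, any schedule will do.) Keep this schedule and let the other $d-N+2$ singular values tend to zero. Since $P_N(0)=I$, their contribution tends to $d-N+2$. $\square$

\subsection{Outline and proof of Theorem \ref{thm:3}}
Part (i) uses the second bound of Lemma \ref{lem:length}. For part (ii), we first run without momentum, which rotates different modes by different angles. We then give momentum to the two players in turn. This produces a parametric resonance with one contracting direction. Finally, we choose the singular values so that the first stage delivers every mode to that direction.

\medskip
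{\em Proof of Theorem \ref{thm:3}:} (i) Lemma \ref{lem:length} gives $\ell\le\pi K_N$. The first claim follows from \eqref{abel} and Lemma \ref{lem:energy}. If $K_N\le K$, then $(\chi(\sigma_j))_j\in W$, so the second follows from Lemmas \ref{lem:energy} and \ref{lem:gauss}.

(ii) Let $\delta\in(0,1/2)$ and $\alpha_*\le\delta/100$ be absolute constants to be fixed below. Put $t_n:=\sum_{i<n}\alpha_i$, and let $M$ be the least integer with $t_M\ge8\pi d/\delta$. Then $M\to\infty$ as $d\to\infty$. For large $d$, we have $\alpha_n<\alpha_*$ for all $n\ge M-1$, and $t_M\le8\pi d/\delta+1$.

Consider a mode with singular value $L\xi$, where $\xi\in[1-\delta,1]$. At time $n$, rescale it by $\operatorname{diag}(q_n,1/q_n)$, where $q_n:=(b_n/a_n)^{1/4}$. Assumption (R2) says that $\log(q_{n+1}/q_n)=o(\alpha_n)$.

\emph{First stage.} Set both CG parameters to zero for $n<M$. In the rescaled plane, identified with $\mathbb{C}$, iteration $n$ multiplies by $1+\ii\alpha_n\xi$ and then applies $\operatorname{diag}(q_{n+1}/q_n,q_n/q_{n+1})$. The first map adds $\arctan(\alpha_n\xi)$ to the argument and at most $\alpha_n^2/2$ to the logarithm of the norm. The second changes each of these by at most $|\log(q_{n+1}/q_n)|$. We also have $|\arctan u-u|\le u^3/3$ for $u\ge0$.

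For large $d$, the matrix of this stage therefore has norm at most $e^{\alpha_*t_M}$. Its first column has an argument $\psi_1(\xi)$, continuous in $\xi$, with
\begin{align}\label{phase}
|\psi_1(\xi)-\xi t_M|\le\alpha_*t_M.
\end{align}
The determinant is positive, so the second column has a continuous argument $\psi_2\in(\psi_1,\psi_1+\pi)$.

\emph{Second stage.} Divide the iterations $n\ge M$ into consecutive segments, each as short as possible subject to $\sum\alpha_n\ge\pi/(2\sqrt2)$. Set both CG parameters to zero at the first iteration of every segment, so that each segment acts on the mode by a $2\times2$ matrix. At the other iterations, use $(\beta_n^G,\beta_n^D)=(1/2,0)$ in odd segments and $(0,1/2)$ in even segments.

Consider an odd segment that starts at time $m$, and freeze the rescaling at $q_m$. Throughout the segment, $q_n/q_m=1+o(1)$, where $o(1)$ tends to zero as $d\to\infty$, uniformly over the segments. The rescaled coordinates $(\tilde x_n,\tilde y_n)$ satisfy
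\begin{align*}
\tilde x_{n+1}=\tilde x_n-(1+o(1))\,\alpha_n\xi\sum_{i=m}^n2^{i-n}\tilde y_i,\qquad
\tilde y_{n+1}=\tilde y_n+(1+o(1))\,\alpha_n\xi\tilde x_n.
\end{align*}
Start from a unit vector. The running maximum of the norm grows by a factor $1+\mathcal{O}(\alpha_n)$ per iteration. Thus all iterates in the segment are $\mathcal{O}(1)$, and consecutive ones differ by $\mathcal{O}(\alpha_*)$, with absolute constants. The sum above therefore equals $2\tilde y_n+\mathcal{O}(\alpha_*+2^{m-n})$.

The recursion is consequently Euler's scheme for $\dot x=-2y$, $\dot y=x$, with steps at most $\alpha_*$, total time $\pi/(2\sqrt2)+\mathcal{O}(\alpha_*)$, and perturbations of total size $\mathcal{O}(\alpha_*+\delta)+o(1)$. An even segment corresponds in the same way to $\dot x=-y$, $\dot y=2x$. By the discrete Gr\"onwall inequality, the rescaled matrix of an odd segment followed by an even one is
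\begin{align*}
\begin{pmatrix}0&-1/\sqrt2\\ \sqrt2&0\end{pmatrix}
\begin{pmatrix}0&-\sqrt2\\ 1/\sqrt2&0\end{pmatrix}+\mathcal{O}(\alpha_*+\delta)+o(1)
=-\begin{pmatrix}1/2&0\\ 0&2\end{pmatrix}+\mathcal{O}(\alpha_*+\delta)+o(1).
\end{align*}
Fix $\delta$ and $\alpha_*$ so small that, for large $d$, the inverse of every such matrix is entrywise within $0.1$ of $-\operatorname{diag}(2,1/2)$. Each inverse maps the cone $\{|y|\le|x|\}$ into itself and multiplies $|x|$ on this cone by at least $1.8$.

Run $\lceil t_M\rceil$ pairs of segments and let $N$ be the final time. Each pair has $\sum\alpha_n\le3$, so $t_N\le5t_M\le Cd$. Let $\bm{v}(\xi)$ be the preimage of $(1,0)$ under the second stage. It is continuous in $\xi$, lies in the cone, and has norm at least $1.8^{t_M}$. In particular, its continuous argument varies by at most $\pi/2$.

\emph{Choice of the matrix.} Put $g_i:=\psi_i-\arg\bm{v}$ for $i=1,2$. By \eqref{phase},
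\begin{align*}
g_1(1)-g_1(1-\delta)\ge(\delta-2\alpha_*)t_M-\frac\pi2\ge\frac{\delta t_M}2\ge4\pi d.
\end{align*}
Split $[1-\delta,1]$ into $d$ consecutive intervals, across each of which $g_1$ increases by at least $4\pi$. Since $0<g_2-g_1<\pi$, both functions take a value in $\pi\mathbb{Z}$ in the interior of each interval. In the interior of the $j$th interval, choose $\xi_j$ with $g_1(\xi_j)\in\pi\mathbb{Z}$ if $j$ is odd and $g_2(\xi_j)\in\pi\mathbb{Z}$ if $j$ is even. Let $A:=L\operatorname{diag}(\xi_1,\ldots,\xi_d)$.

From the point \eqref{alt}, the rescaled $j$th mode at time $M$ is parallel to $\bm{v}(\xi_j)$. The two stages together thus multiply its rescaled norm by at most $e^{\alpha_*t_M}1.8^{-t_M}$. Undoing the rescaling costs a factor $e^{|\log q_0|+|\log q_N|}=e^{o(t_M)}$. Since $\log1.8>0.58$ and $\alpha_*<0.01$, we obtain $\|\z_N\|\le e^{-t_M/2}\|\z_0\|\le e^{-d}\|\z_0\|$ for large $d$. $\square$

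\end{document}
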